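# LIPSCHITZ DEPENDENCE OF APPROXIMATE QUASI-EQUILIBRIA ON PARAMETERS: ORDER OF MONOTONICITY AND TOLERANCE THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametric quasi-equilibrium problems whose constraint map is Hausdorff–Lipschitz, with constant $L<1$ in the unknown, and whose frozen equilibrium problems are solvable. The bifunction is strongly monotone of order $p$, and quasiconvex and Lipschitz in its second variable. For $p=1$, Ait Mansour, Bahraoui and El Bekkali proved, under a control condition, that the $\varepsilon$-approximate solution sets are Lipschitz in the parameter up to an additive error. We remove both the control condition and the error, obtain the best constant, and cover all $1\le p<2$. We also show that this range forces the domain to lie on a line, and that the conclusion fails in the plane for every $p\ge2$. For $p\geq 2$ and bifunctions convex in the second variable, we recover Lipschitz dependence in any normed space by allowing a tolerance in a penalized Minty inequality, above an explicit threshold whose order is optimal for $L\le 1/2$. For mixed quasi-variational inequalities with strongly monotone Lipschitz operators in reflexive spaces, we give a threshold for the standard tolerance. Its local form is exact over this class when the condition number is at least two.

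**Keywords.** Quasi-equilibrium problems; Quasi-variational inequalities; Approximate fixed points; Gap functions; Lipschitz stability.

## 1. INTRODUCTION

Consider a nonempty closed convex subset $C$ of a normed space $X$, a bifunction $f:C\times C\to\mathbb R$, and maps $K_\lambda:C\rightrightarrows C$ with nonempty closed convex values. The parameter $\lambda$ ranges over a subset $\Lambda$ of another normed space. The parametric quasi-equilibrium problem asks for $u\in K_\lambda(u)$ such that
$$\mathrm{QEP}(f,K_\lambda)\qquad f(u,y)\ge0,\quad\forall y\in K_\lambda(u).$$
With a fixed constraint set $A$, this is the equilibrium problem $\mathrm{EP}(f,A)$ of Blum and Oettli [1], whose solution set we denote by $S(A)$. The solution set $\mathrm{SQ}(\lambda)$ of $\mathrm{QEP}(f,K_\lambda)$ thus consists of the fixed points of the implicit selection map $u\mapsto S(K_\lambda(u))$.

Ait Mansour, Bahraoui and El Bekkali [2] introduced the approximate solution sets
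$$\varepsilon\text{-SQ}(\lambda)=\{u\in C: d(u,S(K_\lambda(u)))\le\varepsilon\}.$$
They assume that $K$ is $L$-Lipschitz in $(u,\lambda)$ with $L<1$, that $f(x,y)+f(y,x)\le-m\|x-y\|$, and that $f(x,\cdot)$ is quasiconvex and $R$-Lipschitz, together with conditions ensuring solvability. Their main result [2, Theorem 6.2], which builds on [3], states that if $k=2RL/m<1$, then
$$h(\varepsilon\text{-SQ}(\lambda),\varepsilon\text{-SQ}(\lambda'))\le\frac{\varepsilon+k\|\lambda-\lambda'\|}{1-k},\tag{1.1}$$
where $h$ is the Hausdorff distance.

Two other lines of work are relevant. When the constraints do not depend on the unknown, Lipschitz and Hölder estimates for approximate solutions were obtained by Attouch and Wets [4] in convex minimization, and by Li, Li and Chen [5] and Anh, Khanh and Tam [6] for equilibrium problems. For constraints depending on the unknown, Anh and Khanh [7] studied Hölder continuity of exact solutions. For quasi-variational inequalities in Hilbert spaces with an $m$-strongly monotone, $M$-Lipschitz operator, Nesterov and Scrimali [8], improving on [9], proved unique solvability when $ML<m$ and
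$$\|\mathrm{proj}_{K(u)}z-\mathrm{proj}_{K(v)}z\|\le L\|u-v\|,\quad\forall u,v,z.\tag{1.2}$$
For translates of a fixed set, Wachsmuth [10] proved Lipschitz stability, showed that $ML<m$ is sharp, and relaxed this condition for gradient operators. Assumption (1.2) is much stronger than Lipschitz continuity in the Hausdorff distance. It excludes, for example, a rotating segment.

Our purpose is to improve (1.1) while assuming only Hausdorff–Lipschitz constraints. We allow strong monotonicity of any order $p\ge1$, that is, $f(x,y)+f(y,x)\le-m\|x-y\|^p$. Under the standing assumptions of Section 2, we prove the following.

- For $1\le p<2$, the right-hand side of (1.1) can be replaced by $\frac{L}{1-L}\|\lambda-\lambda'\|$, with no condition on $2RL/m$. This constant is attained. The proof reveals that these hypotheses, and in particular those of [2], force $C$ to lie on a line. For $p\ge2$, no estimate of the form (1.1) holds in general, however small $L>0$ is.
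- For $p\ge2$ and convex $f(x,\cdot)$, existence and Lipschitz dependence hold in every normed space once the frozen problems are solved up to a tolerance $\eta>\eta_*$ in a penalized Minty sense. For $L\le1/2$, the threshold $\eta_*$ has order $(RL)^{p/(p-1)}m^{-1/(p-1)}$, and this order cannot be lowered.

Our third result concerns mixed quasi-variational inequalities in reflexive spaces, with an $m$-strongly monotone, $M$-Lipschitz operator. The points $u\in K_\lambda(u)$ satisfying $f(u,\cdot)\ge-\eta$ on $K_\lambda(u)$ form a nonempty set that is Lipschitz in $\lambda$ whenever
$$ML+\frac{R^2L^2}{\eta}<m.\tag{1.3}$$
Assumption (1.2) is not needed, and the condition of [8] is the limit of (1.3) as $\eta\to\infty$. For the local version of this result, (1.3) is exact over the class of reflexive spaces when $M\ge2m$.

Section 2 fixes the notation and assumptions. Section 3 examines the implicit selection map for $p<2$. Section 4 treats approximate solutions with two tolerances, and Section 5 treats variational inequalities. The stability theorems and the examples showing their sharpness are in Section 6.

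## 2. PRELIMINARIES

We write $d(x,A)=\inf_{a\in A}\|x-a\|$, $e(A,B)=\sup_{a\in A}d(a,B)$ and $h(A,B)=\max\{e(A,B),e(B,A)\}$, with $d(x,\emptyset)=\infty$ and $e(\emptyset,B)=0$. The Euclidean norm is denoted by $|\cdot|$. For $T:C\rightrightarrows C$ and $\varepsilon\ge0$, put
$$\varepsilon\text{-Fix}(T)=\{u\in C:d(u,T(u))\le\varepsilon\}.$$

Our assumptions involve constants $L\in(0,1)$, $\ell,m,R>0$ and $p\ge1$.

- $(A_0)$ $h(K_\lambda(u),K_{\lambda'}(v))\le L\|u-v\|+\ell\|\lambda-\lambda'\|$ for all $u,v\in C$ and $\lambda,\lambda'\in\Lambda$.
- $(A_1)$ $f(x,y)+f(y,x)\le-m\|x-y\|^p$ for all $x,y\in C$.
- $(A_2)$ $f(x,\cdot)$ is $R$-Lipschitz on $C$ for all $x\in C$.
- $(A_3)$ $f(x,x)=0$ and $f(x,\cdot)$ is quasiconvex for all $x\in C$.
- $(A_4)$ $S(K_\lambda(u))\ne\emptyset$ for all $u\in C$ and $\lambda\in\Lambda$.

The hypotheses of [2, Theorem 6.2] imply these with $p=1$, $\ell=L$, and $\Lambda$ the parameter neighborhood used there. For $(A_4)$, see [2, Lemma 6.1] or Remark 3.1 below.

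The additive $\varepsilon$ in (1.1) comes from an approximate version of Lim's lemma [11] in metric spaces. On a convex set it can be removed by a descent argument of the kind used for error bounds [12].

**Lemma 2.1.** *Let $T,T':C\rightrightarrows C$ have nonempty values and be $k$-Lipschitz for $h$, with $k<1$. Suppose that $h(T(u),T'(u))\le\delta$ for all $u\in C$. For $\varepsilon,\varepsilon'>0$, the sets below are nonempty and*
$$h(\varepsilon\text{-Fix}(T),\varepsilon'\text{-Fix}(T'))\le\frac{|\varepsilon-\varepsilon'|+\delta}{1-k}.$$
*If $C$ is complete and both maps have closed values, then $\varepsilon$ and $\varepsilon'$ may also be zero.*

*Proof.* Put $r(u)=d(u,T(u))$. We claim that
$$d(u,\varepsilon\text{-Fix}(T))\le\frac{r(u)-\varepsilon}{1-k}\quad\text{whenever }r(u)>\varepsilon.\tag{2.1}$$
Fix $\theta\in(k,1)$. If $\varepsilon>0$, choose an integer $N$ so large that
$$s:=\frac{r(u)-\varepsilon}{N(\theta-k)}\le\varepsilon.$$
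Given $v\in C$ with $r(v)>\varepsilon$, take $w\in T(v)$ with $\|w-v\|\le r(v)+(1-\theta)s$. Let $v'\in[v,w]\subset C$ be at distance $s$ from $v$. Then
$$r(v')\le\|v'-w\|+ks\le r(v)-(\theta-k)s.$$
Starting from $u$, at most $N$ such steps reach $\varepsilon\text{-Fix}(T)$. Their total length is at most $(r(u)-\varepsilon)/(\theta-k)$. Letting $\theta\uparrow1$ gives (2.1).

If $\varepsilon=0$, we use Nadler's iteration [13]. Set $u_0=u$ and choose $u_{n+1}\in T(u_n)$ with $\|u_1-u_0\|\le r(u)+\theta-k$ and $\|u_{n+1}-u_n\|\le\theta\|u_n-u_{n-1}\|$ for $n\geq1$. The limit is a fixed point within distance $(r(u)+\theta-k)/(1-\theta)$ of $u$. Letting $\theta\downarrow k$ gives (2.1).

Nonemptiness follows from (2.1). Every $u\in\varepsilon'\text{-Fix}(T')$ satisfies $r(u)\le\varepsilon'+\delta$, so (2.1) bounds one excess. The other is bounded by symmetry. $\square$

## 3. THE IMPLICIT SELECTION MAP BELOW ORDER TWO

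We first show that strong monotonicity of order less than two restricts the geometry of $C$.

**Proposition 3.1.** *If $(A_1)$–$(A_3)$ hold with $1\le p<2$, then $C$ is contained in a line.*

*Proof.* Otherwise $C$ contains a nondegenerate triangle. Choose Euclidean coordinates on its affine hull so that $C$ contains the open disc $\Omega$ of radius $2$ centered at $0$. By equivalence of norms in the plane, $(A_1)$ and $(A_2)$ hold on $\Omega$ for $|\cdot|$, with some constants $m',R'>0$. Let $\Delta$ be the closed unit disc, and fix $c>0$ with $cR'<m'/2$ and $2^pc<1$.

For $x\in\Delta$, the set $U_x=\{y\in\Omega:f(x,y)<0\}$ is open and convex and does not contain $x$. Hence there is a unit vector $n(x)$ such that $\langle n(x),y-x\rangle<0$ for all $y\in U_x$.

Let $x,y\in\Delta$ and $t=|x-y|>0$. After exchanging $x$ and $y$ if necessary, $f(x,y)\le-m't^p/2$. By the choice of $c$, the point $y+ct^pn(x)$ belongs to $U_x$. Therefore
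$$\langle n(x),y-x\rangle<-ct^p.\tag{3.1}$$

Fix $r\in(0,1)$, and put $\theta=cr^{p-1}/2$ and $w=cr^p/2$. Choose unit vectors $n_1,\dots,n_N$, with $N\le8/\theta$, so that every unit vector is within $\theta$ of one of them. The sets
$$E_j=\{x\in\Delta:|n(x)-n_j|\le\theta\}$$
cover $\Delta$. If $x,y\in E_j$ and $t=|x-y|\ge r$, then (3.1) gives
$$|\langle n_j,y-x\rangle|>ct^p-\theta t\ge ct^p/2\ge w.$$
Thus the part of $E_j$ in any strip $\{z:\alpha\le\langle n_j,z\rangle\le\alpha+w\}$ has diameter at most $r$. It lies in a rectangle of area $wr$. At most $3/w$ such strips cover $\Delta$, so $E_j$ is covered by rectangles of total area at most $3r$. Consequently
$$\pi\le3rN\le\frac{48}{c}\,r^{2-p},$$
which is false for small $r$. $\square$

**Proposition 3.2.** *Under the assumptions of Proposition 3.1, let $A,B\subset C$ be nonempty, closed and convex. If $x\in S(A)$ and $y\in S(B)$, then*
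$$\|x-y\|\le h(A,B).$$
*In particular, $S(A)$ contains at most one point.*

*Proof.* Identify $C$ isometrically with an interval of $\mathbb R$. If the assertion fails, we may assume that $y-x>h(A,B)$. Then $A$ contains a point greater than $x$, and $B$ contains a point smaller than $y$. By convexity there are $z\in A$ and $z'\in B$ with $x<z<z'<y$.

Since $f(x,z)\ge0$, assumption $(A_1)$ gives $f(z,x)<0$. By $(A_3)$,
$$0=f(z,z)\le\max\{f(z,x),f(z,z')\},$$
so $f(z,z')\ge0$. Likewise, $f(y,z')\ge0$ gives $f(z',y)<0$ and hence $f(z',z)\ge0$. This contradicts $(A_1)$. $\square$

**Remark 3.1.** Proposition 3.1 gives a direct verification of $(A_4)$ in the setting of [2]. There the set $\{f\ge0\}$ is closed, and there is a compact set $C_0\subset C$ such that each $z\in C\setminus C_0$ satisfies $f(y,z)>0$ for some $y\in C_0$.

For a nonempty closed interval $A\subset C$, let $A_+$ consist of the $z\in A$ such that $f(z,w)\ge0$ for all $w\in A$ with $w>z$. Define $A_-$ in the same way with $w<z$. These sets are closed, and they cover $A$ by quasiconvexity. The set $A_+$ contains the right endpoint of $A$ if there is one. Otherwise it contains all large $z$, because $f(z,y)<0$ for some $y<z$ in $C_0$. Similarly $A_-\neq\emptyset$. By connectedness, $S(A)=A_+\cap A_-$ is nonempty.

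## 4. APPROXIMATE SOLUTIONS WITH TWO TOLERANCES

To obtain stability beyond dimension one, we also relax the equilibrium inequality. In this section $(A_1)$–$(A_3)$ hold, and $A,B$ denote nonempty closed convex subsets of $C$. For $\eta\ge0$, put
$$\begin{aligned}
S^\eta(A)&=\{x\in A:f(x,y)\ge-\eta,\ \forall y\in A\},\\
P^\eta(A)&=\{x\in A:f(y,x)\le\eta+R\,d(y,A),\ \forall y\in C\},\\
D^\eta(A)&=\{x\in A:f(y,x)\le\eta,\ \forall y\in A\}.
\end{aligned}$$
The first and last are the usual sets of standard and dual (Minty) $\eta$-solutions. The middle one replaces the constraint on the test point by the classical distance penalty. We have
$$S(A)\subset S^\eta(A)\subset P^\eta(A)\subset D^\eta(A).\tag{4.1}$$
The middle inclusion follows from $f(y,x)\le-f(x,y)\le-f(x,a)+R\|y-a\|$ for $a\in A$. If $f$ is also $R$-Lipschitz in its first variable, then $P^\eta(A)=D^\eta(A)$.

**Definition 4.1.** For $\varepsilon,\eta\ge0$, let
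$$\mathrm{SQ}_{\varepsilon,\eta}(\lambda)=\{u\in C:d(u,S^\eta(K_\lambda(u)))\le\varepsilon\}.$$
The sets $\mathrm{PQ}_{\varepsilon,\eta}(\lambda)$ and $\mathrm{DQ}_{\varepsilon,\eta}(\lambda)$ are defined in the same way from $P^\eta$ and $D^\eta$.

The notion of [2] is $\varepsilon\text{-SQ}(\lambda)=\mathrm{SQ}_{\varepsilon,0}(\lambda)$. The next proof adapts the convex-combination argument familiar from approximate minimizers; compare [4].

**Proposition 4.1.** *Assume $(A_1)$–$(A_3)$ with $p\ge2$, and let $f(x,\cdot)$ be convex for every $x$. For $\eta>0$, put*
$$c_p=\frac{(p-1)^{p-1}}{p^p},\qquad r_\eta=\Big(\frac{\eta}{c_pm}\Big)^{1/p},\qquad\gamma=1+\frac{2Rr_\eta}{\eta}.\tag{4.2}$$
*If $\bar x\in S(B)$, then every point of $D^\eta(B)$ is within $r_\eta$ of $\bar x$, and*
$$e(P^\eta(A),P^\eta(B))\le\gamma\,h(A,B).$$

*Proof.* Let $x\in D^\eta(B)$, $s=(p-1)/p$ and $z=(1-s)\bar x+sx\in B$. Since $f(\bar x,z)\ge0$, we have $f(z,\bar x)\le-ms^p\|x-\bar x\|^p$. Convexity gives
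$$0=f(z,z)\le-(1-s)ms^p\|x-\bar x\|^p+s\eta,$$
that is, $\|x-\bar x\|\le r_\eta$.

Now let $x\in P^\eta(A)$ and $\delta>h(A,B)$. Choose $x_0\in B$ with $\|x-x_0\|\le\delta$. For every $y\in C$,
$$f(y,x_0)\le\eta+2R\delta+R\,d(y,B),\qquad f(y,\bar x)\le R\,d(y,B).$$
The second inequality is (4.1) with tolerance zero. Put $t=2R\delta/(\eta+2R\delta)$. By convexity, $x'=(1-t)x_0+t\bar x$ belongs to $P^\eta(B)$. The first assertion then yields
$$\|x'-x_0\|=\frac{t}{1-t}\|x'-\bar x\|\le\frac{2R\delta}{\eta}\,r_\eta.$$
Hence $\|x-x'\|\le\gamma\delta$. Let $\delta\downarrow h(A,B)$. $\square$

## 5. STANDARD APPROXIMATE SOLUTIONS OF VARIATIONAL INEQUALITIES

For operators, the case $p=1$ is degenerate. Suppose that $\langle F(y)-F(x),y-x\rangle\ge m\|y-x\|$ on $C$. Dividing $[x,y]$ into $n$ equal parts and adding the inequalities gives the same bound with $nm$ in place of $m$. Hence $C$ is a singleton. We therefore work with ordinary strong monotonicity.

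- $(B)$ $X$ is a reflexive Banach space and
$$f(x,y)=\langle F(x),y-x\rangle+\varphi(y)-\varphi(x).$$
Here $\varphi:C\to\mathbb R$ is convex and Lipschitz, and $F:C\to X^*$ satisfies, with $0<m\le M$,
$$\langle F(x)-F(y),x-y\rangle\ge m\|x-y\|^2,\qquad\|F(x)-F(y)\|\le M\|x-y\|.$$

We use the following classical fact [14, 1]. On a nonempty closed convex subset of a reflexive Banach space, the mixed variational inequality defined by a continuous strongly monotone operator and a Lipschitz convex function has exactly one solution. Thus the sets $S^\eta(A)$ are nonempty under $(B)$. They are closed because $f$ is continuous. In particular,
$$\mathrm{SQ}_{0,\eta}(\lambda)=\{u\in C:u\in K_\lambda(u),\ f(u,y)\ge-\eta\ \ \forall y\in K_\lambda(u)\}.$$

We do not assume $(A_2)$ here. Let $R(x)$ be the least Lipschitz constant of $f(x,\cdot)$ on $C$. Then $|R(x)-R(x')|\le M\|x-x'\|$, and $R(x)\le\|F(x)\|$ if $\varphi=0$. For fixed $\eta>0$ and $R\geq0$, define
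$$\kappa(R)=\frac{M+\sqrt{M^2+4mR^2/\eta}}{2m}.\tag{5.1}$$
This is the positive root of $m\kappa^2-M\kappa=R^2/\eta$.

The sets $S^\eta(A)$ need not be convex, so the proof of Proposition 4.1 does not apply. We follow instead a curve of implicit best responses. The decrease of gap functions under best responses is known from game dynamics [15] and Frank–Wolfe methods [16], and the implicit step resembles the contracting-point step of [17]. Here we use it to compare two different feasible sets.

**Proposition 5.1.** *Assume $(B)$. Let $\eta>0$, and let $A,B\subset C$ be nonempty, closed and convex. For every $x\in S^\eta(A)$,*
$$d(x,S^\eta(B))\le\kappa(R(x))\,h(A,B).$$

*Proof.* We may assume that $h(A,B)<\infty$. Fix $\delta>h(A,B)$ and $R>R(x)$, and write $\kappa=\kappa(R)$. It suffices to find a point of $S^\eta(B)$ within $\kappa\delta$ of $x$. Choose $x_0\in B$ with $\|x-x_0\|\le\delta$.

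For $t\in(0,1]$, the operator $y\mapsto F(x_0+t(y-x_0))$ is continuous and strongly monotone on $B$. Hence there is a unique $y_t\in B$ such that, with $x_t=x_0+t(y_t-x_0)\in B$,
$$\langle F(x_t),y-y_t\rangle+\varphi(y)-\varphi(y_t)\ge0,\quad\forall y\in B.\tag{5.2}$$

*Continuity of the curve.* Adding (5.2) at two parameters $s,t$ gives $\langle F(x_t)-F(x_s),y_t-y_s\rangle\le0$. Since
$$x_t-x_s=t(y_t-y_s)+(t-s)(y_s-x_0),$$
we obtain $m\|x_t-x_s\|\le M|t-s|\,\|y_s-x_0\|$. Thus $d_t:=\|x_t-x\|$ is continuous on $(0,1]$.

*The gap along the curve.* Put $G_t=\sup_{y\in B}(-f(x_t,y))\ge0$. By (5.2) the supremum is attained at $y_t$. Convexity of $\varphi$ gives
$$\begin{aligned}
G_t&\le(1-t)\big[\langle F(x_t),x_0-y_t\rangle+\varphi(x_0)-\varphi(y_t)\big]\\
&=(1-t)\Big[f(x,x_0)-f(x,y_t)+\frac1t\langle F(x_t)-F(x),x_0-x_t\rangle\Big].
\end{aligned}$$
We have $f(x,x_0)\le R\delta$. Since $d(y_t,A)<\delta$ and $x\in S^\eta(A)$, we also have $-f(x,y_t)\le\eta+R\delta$. Writing $x_0-x_t=(x_0-x)+(x-x_t)$, we get
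$$0\le G_t\le(1-t)\Big[\eta+2R\delta-\frac{md_t^2-M\delta d_t}{t}\Big].$$
If $d_t\ge\kappa\delta$, then $md_t^2-M\delta d_t\ge R^2\delta^2/\eta$. For such $t$,
$$0\le G_t\le(1-t)\Big[\eta+2R\delta-\frac{R^2\delta^2}{\eta t}\Big]\le(1-t)(1+t)\eta\le\eta,\tag{5.3}$$
where we used $2R\delta\le\eta t+R^2\delta^2/(\eta t)$.

*Choice of $t$.* The bracket in (5.3) is negative for small $t$, so $d_t<\kappa\delta$ for small $t$. If $d_1\le\kappa\delta$, we take $x_1\in S(B)$. Otherwise $d_t=\kappa\delta$ for some $t\in(0,1)$, and (5.3) shows that $x_t\in S^\eta(B)$. $\square$

## 6. SENSITIVITY ANALYSIS OF THE PARAMETRIC PROBLEMS

We begin with the improvement of [2, Theorem 6.2], for the same notion of approximate solution.

**Theorem 6.1.** *Assume $(A_0)$–$(A_4)$ with $1\le p<2$. Then $\mathrm{QEP}(f,K_\lambda)$ has exactly one solution for each $\lambda\in\Lambda$. For all $\varepsilon,\varepsilon'\ge0$ and $\lambda,\lambda'\in\Lambda$,*
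$$h(\varepsilon\text{-SQ}(\lambda),\varepsilon'\text{-SQ}(\lambda'))\le\frac{|\varepsilon-\varepsilon'|+\ell\|\lambda-\lambda'\|}{1-L}.\tag{6.1}$$

*Proof.* By Proposition 3.1, $C$ is a closed subset of a line, so it is complete. By $(A_4)$ and Proposition 3.2, the maps $T_\lambda(u)=S(K_\lambda(u))$ are single-valued and satisfy
$$\|T_\lambda(u)-T_{\lambda'}(v)\|\le L\|u-v\|+\ell\|\lambda-\lambda'\|.$$
Apply Banach's contraction principle and Lemma 2.1. $\square$

**Remark 6.1.** If $p=1$ and $C$ has two points, then $(A_1)$–$(A_3)$ imply $m\le2R$. Hence $L\le k=2RL/m$. With $\ell=L$ and $\varepsilon=\varepsilon'$, estimate (6.1) therefore implies (1.1). It has no additive error, and it remains valid when $k\ge1$.

**Example 6.1.** Let $C=[0,1]$, $\Lambda=[0,(1-L)/\ell]$, and
$$f(x,y)=\min\{y-x,\,2(y-x)\},\qquad K_\lambda(u)=[Lu+\ell\lambda,1].$$
Assumptions $(A_0)$–$(A_4)$ hold with $m=1$, $R=2$ and any $p\ge1$. Since $S(K_\lambda(u))=\{Lu+\ell\lambda\}$,
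$$\varepsilon\text{-SQ}(\lambda)=\Big[\frac{\ell\lambda-\varepsilon}{1-L},\frac{\ell\lambda+\varepsilon}{1-L}\Big]$$
whenever this interval lies in $C$. For any two such intervals, (6.1) is an equality.

The next theorem places no restriction on the dimension.

**Theorem 6.2.** *Assume $(A_0)$–$(A_4)$ with $p\ge2$, and let $f(x,\cdot)$ be convex for every $x$. Suppose that*
$$\eta>\eta_*:=\Big(\frac{2RL}{1-L}\Big)^{p/(p-1)}(c_pm)^{-1/(p-1)},$$
*and let $\gamma$ be given by (4.2). Then $\gamma L<1$. For all $\varepsilon,\varepsilon'>0$ and $\lambda,\lambda'\in\Lambda$, the sets below are nonempty and*
$$h(\mathrm{PQ}_{\varepsilon,\eta}(\lambda),\mathrm{PQ}_{\varepsilon',\eta}(\lambda'))\le\frac{|\varepsilon-\varepsilon'|+\gamma\ell\|\lambda-\lambda'\|}{1-\gamma L}.$$
*If $C$ is complete, then $\varepsilon$ and $\varepsilon'$ may be zero. If $f$ is also $R$-Lipschitz in its first variable, the same statements hold for the Minty sets $\mathrm{DQ}_{\varepsilon,\eta}$.*

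*Proof.* The inequality $\gamma L<1$ reads $2RL(c_pm)^{-1/p}<(1-L)\eta^{(p-1)/p}$, which is $\eta>\eta_*$. The maps $T_\lambda(u)=P^\eta(K_\lambda(u))$ have closed values by $(A_2)$, and nonempty values by $(A_4)$ and (4.1). Proposition 4.1 gives
$$h(T_\lambda(u),T_{\lambda'}(v))\le\gamma L\|u-v\|+\gamma\ell\|\lambda-\lambda'\|.$$
Apply Lemma 2.1. Under the last hypothesis, $P^\eta=D^\eta$. $\square$

For $p=2$ the threshold is $\eta_*=16R^2L^2/(m(1-L)^2)$. We now show that a threshold of this order is needed for every notion of approximate solution lying between the exact and the Minty ones.

**Proposition 6.1.** *Let $p\ge2$, $m,R>0$ and $L\in(0,1)$, and put*
$$\rho=\big(2^{-1-3p/2}RL/m\big)^{1/(p-1)}.$$
*There is a problem on a square in the Euclidean plane, with $\Lambda=[0,\rho]$ and $f(x,\cdot)$ affine, that satisfies $(A_0)$–$(A_4)$ with $\ell=L$ and has the following property. If $0\le\varepsilon\le\rho/8$, $0\le\eta\le RL\rho/32$, and*
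$$\mathrm{SQ}(\lambda)\subset\Sigma(\lambda)\subset\mathrm{DQ}_{\varepsilon,\eta}(\lambda),\quad\forall\lambda\in\Lambda,$$
*then there are arbitrarily close $\lambda,\lambda'$ with $h(\Sigma(\lambda),\Sigma(\lambda'))\ge\rho/8$.*

*Proof.* Put $\mu=2^{p-2}m$, so that $\mu(\sqrt2\rho)^p=RL\rho/8$. On $C=[0,\rho]\times[-\rho,0]$, define
$$F(z)=(0,R/2)+\mu|z|^{p-2}z,\qquad f(x,y)=\langle F(x),y-x\rangle.$$
The standard inequality $\langle|x|^{p-2}x-|y|^{p-2}y,x-y\rangle\ge2^{2-p}|x-y|^p$ gives $(A_1)$. Also $|F|\le R$ on $C$, so $(A_2)$ holds, and $(A_3)$ is clear.

Let $K_\lambda(u)$ be the segment $[0,y_\sigma]$, where
$$y_\sigma=(\rho,-\sigma),\qquad\sigma=L\min\{u_1+\lambda,\rho\}.$$
Then $(A_0)$ holds. Assumption $(A_4)$ follows from the continuity of $F$ on each segment.

If $u_1+\lambda\ge\rho/2$, then $\sigma\ge L\rho/2$. For $\tau\in[0,1]$ we then have
$$f(y_\sigma,\tau y_\sigma)=(1-\tau)\Big(\frac{R\sigma}{2}-\mu|y_\sigma|^p\Big)\ge(1-\tau)\frac{RL\rho}{8}.\tag{6.2}$$
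In particular, $(\rho,-L\rho)\in\mathrm{SQ}(\lambda)$ for every $\lambda$, so $\Sigma(\lambda)\neq\emptyset$. Inequality (6.2) also shows that $\tau y_\sigma\in D^\eta(K_\lambda(u))$ requires $\tau\ge3/4$. Therefore
$$u\in\Sigma(\lambda),\quad u_1+\lambda\ge\rho/2\quad\Longrightarrow\quad u_1\ge3\rho/4-\varepsilon\ge5\rho/8.$$

It follows that $\alpha(\lambda)=\inf\{u_1:u\in\Sigma(\lambda)\}$ takes no value in $[\rho/2,5\rho/8)$, and that $\alpha(\rho)\ge5\rho/8$. On the other hand $0\in\mathrm{SQ}(0)$, so $\alpha(0)=0$. Every partition of $[0,\rho]$ thus has consecutive points at which $\alpha$ differs by at least $\rho/8$. Since $|\alpha(\lambda)-\alpha(\lambda')|\le h(\Sigma(\lambda),\Sigma(\lambda'))$, the result follows. $\square$

**Remark 6.2.** Taking $\Sigma=\varepsilon\text{-SQ}$ shows that, for $p\ge2$, no bound $c(\varepsilon+\|\lambda-\lambda'\|)$ with $c$ independent of $\varepsilon$ holds in general. So the restriction $p<2$ in Theorem 6.1 is exact. Taking $\Sigma=\mathrm{PQ}_{\varepsilon,\eta}$ shows that, for $L\le1/2$, the threshold $\eta_*$ is optimal up to a factor depending only on $p$.

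We turn to mixed quasi-variational inequalities and the standard tolerance.

**Theorem 6.3.** *Assume $(A_0)$ and $(B)$. Let $\eta>0$ and $R\ge0$ satisfy*
$$ML+\frac{R^2L^2}{\eta}<m,\tag{6.3}$$
*and put $\kappa=\kappa(R)$. Then $\kappa L<1$, and the following hold.*

*(i) Suppose that $R(x)\le R$ on all the sets $S^\eta(K_\lambda(u))$, as is the case under $(A_2)$. For all $\varepsilon,\varepsilon'\ge0$ and $\lambda,\lambda'\in\Lambda$, the sets below are nonempty and*
$$h(\mathrm{SQ}_{\varepsilon,\eta}(\lambda),\mathrm{SQ}_{\varepsilon',\eta}(\lambda'))\le\frac{|\varepsilon-\varepsilon'|+\kappa\ell\|\lambda-\lambda'\|}{1-\kappa L}.$$

*(ii) Suppose instead that $\bar u\in\mathrm{SQ}_{0,\eta}(\bar\lambda)$ and $R(\bar u)\le R$. Then $\mathrm{SQ}_{0,\eta}$ has the Aubin property at $(\bar\lambda,\bar u)$. More precisely, for every $\kappa'\in(\kappa,1/L)$ there are neighborhoods $U$ of $\bar u$ and $V$ of $\bar\lambda$ in $\Lambda$ such that*
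$$e(\mathrm{SQ}_{0,\eta}(\lambda)\cap U,\mathrm{SQ}_{0,\eta}(\lambda'))\le\frac{\kappa'\ell}{1-\kappa'L}\|\lambda-\lambda'\|,\quad\forall\lambda,\lambda'\in V.$$

*Proof.* Condition (6.3) says that $ms^2-Ms-R^2/\eta$ is positive at $s=1/L$. This is equivalent to $\kappa<1/L$.

(i) The maps $T_\lambda(u)=S^\eta(K_\lambda(u))$ have nonempty closed values. By Proposition 5.1,
$$h(T_\lambda(u),T_{\lambda'}(v))\le\kappa L\|u-v\|+\kappa\ell\|\lambda-\lambda'\|.$$
Since $C$ is complete, Lemma 2.1 applies.

(ii) We localize Nadler's iteration, as in [18]. Choose $r>0$ such that $\kappa(R(x))<\kappa'$ for all $x\in C$ with $\|x-\bar u\|\le2r$. Let $U$ be the ball of radius $r$ about $\bar u$. Choose $V$ so small that $\kappa'\ell\|\lambda-\lambda'\|\le(1-\kappa'L)r$ for $\lambda,\lambda'\in V$.

Let $u_0\in\mathrm{SQ}_{0,\eta}(\lambda)\cap U$. Proposition 5.1 successively gives points $u_{n+1}\in S^\eta(K_{\lambda'}(u_n))$ with
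$$\|u_{n+1}-u_n\|\le(\kappa'L)^n\kappa'\ell\|\lambda-\lambda'\|.$$
These bounds sum to at most $r$. Hence every iterate stays within $2r$ of $\bar u$, which justifies the next step. The sequence converges to some $u\in C$ at the required distance from $u_0$. Finally,
$$d(u_{n+1},S^\eta(K_{\lambda'}(u)))\le\kappa'L\|u_n-u\|\to0,$$
so $u\in\mathrm{SQ}_{0,\eta}(\lambda')$. $\square$

When $M\ge2m$, neither the threshold nor the modulus in (ii) can be improved. The linear part of our example is a scaled rotation, as in the example for exact solutions in [10, Theorem 3.6].

**Proposition 6.2.** *Let $m,R,\eta>0$, $M\ge2m$, $L\in(0,1)$ and $\kappa=\kappa(R)$. There is a problem on a normed plane that satisfies $(A_0)$ and $(B)$, with $\varphi=0$, $\ell=1$, $\Lambda=[0,\infty)$, $R(0)=R$ and $0\in\mathrm{SQ}_{0,\eta}(0)$, for which*
$$\liminf_{\lambda\downarrow0}\frac{d(0,\mathrm{SQ}_{0,\eta}(\lambda))}{\lambda}\ge
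\begin{cases}\kappa/(1-\kappa L)&\text{if (6.3) holds},\\+\infty&\text{otherwise}.\end{cases}$$
*If $ML+R^2L^2/\eta>m$, then $\mathrm{SQ}_{0,\eta}$ is not even lower semicontinuous at $0$.*

*Proof.* *The space and the operator.* Put $b=\sqrt{M/m-1}\ge1$ and
$$v=(1,0),\qquad q=(1,b),\qquad a=(0,R/b),\qquad Q=m\begin{pmatrix}1&-b\\b&1\end{pmatrix}.$$
Give $C=X=\mathbb R^2$ the norm whose unit ball is $\operatorname{conv}(\Delta\cup\{\pm q\})$, where $\Delta$ is the Euclidean unit disc. This ball lies in the strip $|z_1|\le1$, so $\|v\|=\|q\|=1$. The dual norm of $a$ is $\max\{R/b,R\}=R$, and
$$\langle a,q\rangle=R,\qquad\langle a,v\rangle=0,\qquad\langle Qv,v\rangle=m,\qquad\langle Qv,q\rangle=M.\tag{6.4}$$

We have $\langle Qz,z\rangle=m|z|^2\ge m\|z\|^2$. Moreover $|Qz|=\sqrt{mM}\,|z|$, $|q|=\sqrt{M/m}$ and $\langle Qq,q\rangle=M$. Hence $|\langle Qz,z'\rangle|\le M$ for all $z,z'\in\Delta\cup\{\pm q\}$, and $Q:X\to X^*$ has norm at most $M$. Thus $F(z)=a+Qz$ satisfies $(B)$, with $R(0)=R$.

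*The constraints.* Put $y=(\eta/R)(\kappa v-q)$ and define the segments
$$A_s=[sq,\ y-sq]\quad(s\ge0),\qquad K_\lambda(u)=A_{L\|u\|+\lambda}.$$
Since $h(A_s,A_{s'})\le|s-s'|$, assumption $(A_0)$ holds. Since $\langle a,y\rangle=-\eta$, we have $0\in\mathrm{SQ}_{0,\eta}(0)$. We claim that
$$\liminf_{s\downarrow0}\frac{d(0,S^\eta(A_s))}{s}\ge\kappa.\tag{6.5}$$

Let $s_n\downarrow0$ and $z_n\in S^\eta(A_{s_n})$, with $z_n/s_n$ bounded. Write $z_n=s_nq+t_n(y-2s_nq)$ with $t_n\in[0,1]$. As $y\ne0$, the sequence $t_n/s_n$ is bounded. Along a subsequence, $z_n/s_n\to w=q+\tau y$ for some $\tau\ge0$.

Testing with the endpoint $y-s_nq$ gives $\langle a+Qz_n,z_n-y+s_nq\rangle\le\eta$. Subtract $\eta$, divide by $s_n$ and pass to the limit. This yields
$$H(\tau):=R+\langle a,q+\tau y\rangle-\langle Q(q+\tau y),y\rangle\le0.$$
The function $H$ is affine with slope $-\eta-\langle Qy,y\rangle<0$. By (6.4),
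$$H(R/\eta)=R-\frac{\eta}{R}(m\kappa^2-M\kappa)=0.$$
Therefore $\tau=\theta R/\eta$ with $\theta\ge1$, and $w=\theta\kappa v-(\theta-1)q$. Since $\kappa\ge1$, we get $\|w\|\ge\theta\kappa-(\theta-1)\ge\kappa$. This proves (6.5).

*Conclusion.* Fix $\kappa''\in(0,\kappa)$. By (6.5) there is $s_0>0$ such that every $u\in\mathrm{SQ}_{0,\eta}(\lambda)$ with $L\|u\|+\lambda\le s_0$ satisfies
$$\|u\|\ge\kappa''(L\|u\|+\lambda).\tag{6.6}$$
If $\kappa L\le1$, the lower limit in the statement is therefore at least $\kappa''/(1-\kappa''L)$. Letting $\kappa''\uparrow\kappa$ gives the assertion in this case.

If $\kappa L>1$, take $\kappa''=1/L$. Then (6.6) is impossible for $\lambda>0$. Thus a fixed neighborhood of $0$ misses $\mathrm{SQ}_{0,\eta}(\lambda)$ for all small $\lambda>0$. $\square$

**Remark 6.3.** We close with the limits of these results.

- Theorem 6.1 keeps the quasiconvexity assumption and the solution concept of [2]. Theorems 6.2 and 6.3 need convexity of $f(x,\cdot)$ and a positive tolerance $\eta$. Proposition 6.1 shows that a positive tolerance is unavoidable. We do not know whether quasiconvexity suffices in Theorem 6.2.
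- Theorem 6.3 does not assert uniqueness of exact solutions, which [8] obtains under (1.2). The example in Proposition 6.1 with $p=2$ has at least two exact solutions at $\lambda=0$, for every $L\in(0,1)$.
- The norm in Proposition 6.2 is not Euclidean. We do not claim that (6.3) is exact within Hilbert spaces, for $M<2m$, or for the global statement (i).
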